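# ScoreFit: How Many Labels Does It Take to Find the Best Entropy for Factuality Testing?

Claude

*Autonomous unpublished manuscript*

## Abstract

A standard factuality test for a Large Language Model (LLM) samples $k$ answers, computes an entropy of their cluster sizes, and compares it with a calibrated threshold. Calibration controls the Type I error of any score, but the Type II error depends on the entropy, which is chosen by hand. We ask how many labeled questions are needed to match the *best* entropy, where an entropy is any Schur-concave function of the cluster sizes. The VC dimension of these tests is $\exp(\Theta(\sqrt k))$. We prove that, for a small fixed excess Type II error $\epsilon$, the distribution-free label complexity is instead
$$\exp\big(\Theta(k^{1/4}\sqrt{\log k})\big).$$
We determine the order of the exponent for all small $\epsilon$. It reaches $k^{1/3}$ at $\epsilon=k^{-1/6}$, and from there on it has the same order as for arbitrary functions of the cluster sizes. The upper bounds are attained by **ScoreFit**, a procedure that controls the Type I error at every sample size. The lower bounds hold with white-box access and unlimited generation. They also yield tasks on which one concave entropy is almost perfect while the Shannon entropy and all Rényi entropies are almost useless.

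## 1 Introduction

LLMs produce fluent answers whether or not they know the facts, so high-stakes applications need a rule for when to abstain. A widely used signal is self-consistency: ask the same question several times, group the answers by meaning, and abstain if they are too dispersed (Kuhn et al., 2023; Farquhar et al., 2024).

FactTest (Nie et al., 2024) turns such a signal into a hypothesis test. Its threshold bounds the probability of accepting a hallucination, whatever the score. Its Type II error bound, however, is informative only when an increasing transform of the score is uniformly close to the true probability of correctness. Nie et al. try three entropies and note that other scores might do better. Generations are cheap and human labels are not, which raises a question: **how many labels does it cost to compete with every entropy of $k$ sampled answers?**

Counting tests gives the wrong answer. The input of a test is itself a random sample, and sampling noise makes most pairs of tests behave alike. For entropies, what remains is governed by the Lorenz curve of the model's answer distribution, viewed at resolution $k^{-1/2}$. **Our contributions are as follows.**

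- We propose ScoreFit, which learns a score by resampling each labeled question. It matches the Type II error of the best entropy with no assumption on the task.
- We prove matching lower bounds. Together these determine the logarithm of the label complexity up to constant factors, jointly in $k$ and $\epsilon$, with a transition at $\epsilon=k^{-1/6}$.
- We show that additive scores, which cover the Shannon, Rényi and Tsallis entropies, cannot approximate the best entropy. The loss in power can be arbitrarily close to total.

## 2 Learning the Certainty Score

In this section, we define the class of entropy tests and give a procedure that competes with all of them.

### 2.1 Problem Formulation

A model $M$ returns an answer $M(q)$ to a question $q$. As in Nie et al. (2024), $P_0$ and $P_1$ are the laws of $(q,M(q))$ given that the answer is wrong and right, respectively. We call $(P_0,P_1)$ a *task*. Each question has an *answer distribution* $p=p(q)$ on countably many meanings. Given the question, the displayed answer and its label, fresh answers are i.i.d. from $p$.

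The cluster sizes of $k$ fresh answers, in decreasing order, form an integer partition $X$ of $k$. A *test* is a function $\phi$ from these partitions to $[0,1]$, giving the probability of answering. Write
$$g_\phi(p)=\mathbb E_p\,\phi(X),\qquad A_y(\phi)=\mathbb E_{P_y}\,g_\phi(p).$$
The Type I and Type II errors are $\mathcal R_0=A_0$ and $\mathcal R_1=1-A_1$. Let $\mathcal F_{\rm all}$ be the set of all tests.

**Entropy Tests.** For decreasing vectors with equal sums, $x\succeq x'$ means that $\sum_{j\le i}x_j\ge\sum_{j\le i}x'_j$ for all $i$. An *entropy* is a Schur-concave function $H$, that is, $x\succeq x'$ implies $H(x)\le H(x')$. Equivalently, moving an answer to a cluster at least as large as its own never increases $H$. Every symmetric concave function is an entropy, including the vanilla entropy of FactTest and the discrete semantic entropy. Define
$$\mathcal F_{\rm ent}=\{\phi:\ x\succeq x'\Rightarrow\phi(x)\ge\phi(x')\}.$$
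These are exactly the tests that answer when some entropy falls below a possibly random threshold.

For a level $\alpha\in(0,1)$ and $\mathcal F\in\{\mathcal F_{\rm ent},\mathcal F_{\rm all}\}$, our benchmark is
$$\mathcal R^*_{\mathcal F}=\min\{\mathcal R_1(\phi):\phi\in\mathcal F,\ \mathcal R_0(\phi)\le\alpha\}.$$

There are $\exp(\Theta(\sqrt k))$ partitions of $k$. Those sharing a value of $\sum_jx_j^2$ are pairwise incomparable, and this sum takes at most $k^2$ values. So the deterministic tests in either class have VC dimension $\exp(\Theta(\sqrt k))$.

### 2.2 Distribution-free Type I Error Control

ScoreFit takes $n$ training examples from each of $P_0$ and $P_1$, and $n_0$ calibration examples from $P_0$, all independent. For a target accuracy $\epsilon\in(0,1)$, set
$$\Delta=\alpha\epsilon/5,\qquad\gamma=\Delta/4,\qquad m=\lceil k^2/\gamma\rceil.$$

**Score Fitting.** Ask each training question $m$ times, which needs no further labels. Let $\hat p$ be the empirical distribution of the meanings obtained. Let $\hat A_y(\phi)$ be the average of $g_\phi(\hat p)$ over the training examples of class $y$. Solve the linear program
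$$\hat\phi\in\arg\max\{\hat A_1(\phi):\phi\in\mathcal F,\ \hat A_0(\phi)\le\alpha-2\Delta\}.$$

**Threshold Selection.** Use the score $T=\hat\phi(X)-U$, where $U$ is an independent uniform variable on $[0,1]$. Sort the calibration scores as $T_{(1)}\le\dots\le T_{(n_0)}$ and put $T_{(n_0+1)}=\infty$. Following Tong et al. (2018) and Nie et al. (2024), take
$$\hat\tau=T_{(\hat\jmath)},\qquad\hat\jmath=\min\{j:\mathbb P(\mathrm{Bin}(n_0,1-\alpha)\ge j)\le\delta\},$$
and answer when $T>\hat\tau$. The resulting test $\hat f$ is $\hat\phi-\hat\tau$ clipped to $[0,1]$, so it belongs to $\mathcal F$. It inherits the guarantee of those works.

**Theorem 1.** *For all $n,n_0\ge1$, we have $\mathcal R_0(\hat f)\le\alpha$ with probability at least $1-\delta$.*

### 2.3 Type II Error Control

Define
$$\Lambda(k,\epsilon)=\begin{cases}k^{1/4}\sqrt{\dfrac{\log(ek\epsilon^6)}{\epsilon}},&\epsilon>k^{-1/6},\\[2mm]k^{1/3},&\epsilon\le k^{-1/6}.\end{cases}$$
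Equivalently, $\Lambda=k^{1/3}u^{-1/12}\sqrt{\log(eu)}$ with $u=\max(1,k\epsilon^6)$. Let $\Lambda_{\mathcal F}$ equal $\Lambda(k,\epsilon)$ for $\mathcal F_{\rm ent}$ and $k^{1/3}$ for $\mathcal F_{\rm all}$.

**Theorem 2.** *There is $C=C(\alpha)$ with the following property. Suppose that $k\ge2$ and*
$$n\ge C\epsilon^{-2}\big(e^{C\Lambda_{\mathcal F}}+\log(3/\delta)\big),\qquad n_0\ge C\epsilon^{-2}\log(3/\delta).$$
*Then on every task, $\mathcal R_1(\hat f)\le\mathcal R^*_{\mathcal F}+\epsilon$ with probability at least $1-\delta$.*

The rate has a simple explanation. An entropy test treats two answer distributions alike when their Lorenz curves agree to within about $\eta=\epsilon/\sqrt k$. Lorenz curves are concave, and describing a Lipschitz concave curve to accuracy $\eta$ takes about $\eta^{-1/2}$ bits. Spreading the probability over $S$ scales of cluster size raises this to $\sqrt{S/\eta}$. Only about $\log(ek\epsilon^6)$ scales matter, because larger clusters are too few and smaller ones are too noisy. All proofs are in Appendix A.

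## 3 Optimality of ScoreFit

We now show that no procedure improves the order of the exponent in Theorem 2.

### 3.1 Setup

Fix $\alpha\in(0,1)$ and $\delta\in(0,1/4]$. A *procedure* receives $n$ independent examples from each class. It may query the model without limit and read its probabilities. It may return any randomized rule $f$ based on $(q,M(q))$, not necessarily a function of $X$. The *label complexity* $n_{\mathcal F}(k,\epsilon)$ is the least $n$ for which some procedure satisfies, on every task,
$$\mathbb P\big(\mathcal R_0(f)\le\alpha\ \text{ and }\ \mathcal R_1(f)\le\mathcal R^*_{\mathcal F}+\epsilon\big)\ge1-\delta.$$

### 3.2 Label Complexity

**Theorem 3.** *There are $k_0$ and $\epsilon_0>0$ such that, for all $k\ge k_0$ and $0<\epsilon\le\epsilon_0$,*
$$\log n_{\mathcal F_{\rm ent}}(k,\epsilon)\asymp\Lambda(k,\epsilon)+\log\frac1\epsilon,\qquad\log n_{\mathcal F_{\rm all}}(k,\epsilon)\asymp k^{1/3}+\log\frac1\epsilon.$$
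*Here $k_0$, $\epsilon_0$ and the implied constants depend only on $\alpha$ and $\delta$.*

At fixed accuracy, restricting to entropies therefore lowers the exponent from $k^{1/3}$ to $k^{1/4}\sqrt{\log k}$. For $\epsilon\le k^{-1/6}$, it changes the exponent by at most a constant factor.

The lower bound persists when an almost perfect entropy is known to exist. Call a score *additive* if it equals $\sum_j\psi(x_j)$, summed over nonempty clusters, for some function $\psi$. Thresholding a Shannon, Rényi or Tsallis entropy, or the number of clusters, is the same as thresholding an additive score.

**Theorem 4.** *For every $\zeta\in(0,1/2)$ there is $c>0$ such that, for all large $k$, there is a family of tasks, sharing one model and one pool of questions, with the following properties.*

1. *On every task, a threshold on some symmetric concave function of the cluster sizes has $\mathcal R_0\le\zeta$ and $\mathcal R_1\le\zeta$.*
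2. *For every procedure with $n\le\exp(ck^{1/4}\sqrt{\log k})$, there is a task on which its output has $\mathcal R_0+\mathcal R_1\ge1-\zeta$ with probability at least $1-\zeta$.*
3. *There is a task on which every threshold on every additive score has $\mathcal R_0+\mathcal R_1\ge1-\zeta$.*

For comparison, answering at random gives $\mathcal R_0+\mathcal R_1=1$.

## 4 Related Work

**Uncertainty Quantification of LLMs.** Semantic entropy (Kuhn et al., 2023; Farquhar et al., 2024) and kernel language entropy (Nikitin et al., 2024) are particular scores. Yu and Liu (2026) study minimax estimation of semantic entropy through a noisy judge. Zhang and Amini (2026) give a minimax theory of test-time ensembling that separates the number of questions from the number of generations. Our problem is to select the score.

**Neyman–Pearson Classification.** Our threshold is the umbrella algorithm of Tong et al. (2018), which FactTest brought to LLMs. FactTest compares a fixed score with the Bayes rule under an approximation hypothesis. We compare a learned score with the best member of a class and need no such hypothesis. The VC bounds of Scott and Nowak (2005) apply here and give $\exp(O(\sqrt k))$ labels. Our improvement is scale-sensitive in the sense of Alon et al. (1997), and the reduction from shattering to a lower bound is the standard one.

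**Profiles and Majorization.** The partition $X$ is known in information theory as the *profile* of a sample. The exponent $1/3$ is familiar there: profile redundancy has order $k^{1/3}$ up to logarithms (Acharya et al., 2012, 2013), and related coverings appear in Han and Shiragur (2020). Lemma 3 adapts the Poissonization and binning of this literature. It also uses a standard second-moment calculation for permutation mixtures (see Han and Niles-Weed, 2024). The averaging step in Lemma 4 is a soft-covering argument (Han and Verdú, 1993). To our knowledge, the rate for Schur-concave scores and its transition are new.

## 5 Conclusion: Summary and Limitations

**Summary.** At fixed accuracy, finding the best entropy of $k$ answers takes $\exp(\Theta(k^{1/4}\sqrt{\log k}))$ labels. This is far below the VC dimension and above every polynomial in $k$. Additive entropies cannot serve as a distribution-free substitute.

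**Limitation.** The results are worst-case and asymptotic in $k$. They do not identify constants in the exponent or predict behavior at the values $k\le15$ used by FactTest, and we report no experiments. We assume exact semantic clustering, and our benchmark excludes scores based on token probabilities or graded similarity. ScoreFit uses $O(k^2/\epsilon)$ generations per training question, and its linear program has one variable per partition.

## A Derivation and Proof

Constants are universal unless stated otherwise. Besides standard concentration inequalities, we use two published results.

- **Rinott (1973).** If $\phi$ is nondecreasing for $\succeq$ on the partitions of an integer, and $p\succeq p'$ are finitely supported probability vectors, then $g_\phi(p)\ge g_\phi(p')$.
- **Bronshtein (1976).** For every $\rho>0$, the concave 2-Lipschitz functions $[0,1]\to[0,1]$ can be partitioned into at most $\exp(C\rho^{-1/2})$ classes of sup-norm diameter at most $\rho$.

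### A.1 Entropy Tests and Lorenz Curves

For a decreasing probability vector $p$, let $L_p(i)=p_1+\dots+p_i$. Put $\omega(t)=\min(t,1-t)^{3/4}$.

**Lemma 1.** *Let $\phi$ be an entropy test on partitions of some $s\le k$, and let $0<\eta\le1$. If finitely supported $p,p'$ satisfy*
$$L_{p'}(i)\le L_p(i)+\eta\,\omega(L_p(i))\quad\text{for all }i,\tag{1}$$
*then $g_\phi(p')\le g_\phi(p)+2\eta\sqrt k$.*

*Proof.* The function $G(t)=\min\{1,t+\eta\omega(t)\}$ is concave and nondecreasing, with $G(0)=0$ and $G(1)=1$. Hence $p''_i=G(L_p(i))-G(L_p(i-1))$ is a decreasing probability vector. By (1), $p''\succeq p'$, so Rinott's theorem gives $g_\phi(p')\le g_\phi(p'')$.

The set $\{G=1\}$ lies in $[1-\eta^4,1]$, and $\int_0^1(\omega')^2<2$. Applying Cauchy–Schwarz on each interval $[L_p(i-1),L_p(i)]$ gives
$$\mathrm{KL}(p''\|p)\le\sum_{i:p_i>0}\frac{(p''_i-p_i)^2}{p_i}\le\int_0^1(G'-1)^2\le2\eta^2+\eta^4\le3\eta^2.$$
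By Pinsker's inequality, samples of size $s$ from $p''$ and $p$ are within $2\eta\sqrt k$ in total variation. ∎

**Lemma 2.** *Fix an integer $m'\ge1$, $w\ge1$ and $\eta\in(0,1]$. Consider decreasing probability vectors whose positive entries are multiples of $1/m'$ and lie within a factor $w^4$ of each other. They can be partitioned into at most*
$$\exp\Big(C\sqrt{\log(2w)/\eta}+C\log^2(2m')\Big)$$
*cells so that (1) holds for any $p,p'$ in the same cell.*

*Proof.* Let $p$ have $r$ positive entries and write $L=L_p$. On $1\le i<r$, each of the sequences
$$\lfloor\log_2p_i\rfloor,\qquad\lfloor\log_2L(i)\rfloor,\qquad\lfloor\log_2(1-L(i))\rfloor$$
is monotone and takes $O(\log(2m'))$ values. Call a maximal interval on which all three are constant a *run*. The *signature* of $p$ consists of $r$, the runs, and the values of $L$ at both ends of each run. There are $\exp(O(\log^2(2m')))$ signatures.

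Fix a signature. For a run $I=[a,b]$ with $a<b$, put $\mu_I=L(b)-L(a)$. There is a power of two $t_I\le1/2$ such that
$$t_I\le\min(t,1-t)<2t_I\quad\text{for all }t\in[L(a),L(b)].$$
The slopes of $L$ on $I$ are within a factor two of each other. So its linear interpolation, rescaled to map $[0,1]$ onto $[0,1]$, is concave and 2-Lipschitz.

Apply Bronshtein's theorem on each such run with $\rho_I=\eta t_I^{3/4}/\mu_I$. If two vectors have the same signature and the same class on every run, their curves differ by at most $\eta t_I^{3/4}\le\eta\omega(L(i))$ on $I$. They agree on one-point runs and for $i\ge r$. Thus they satisfy (1).

It remains to bound $\sum_I\rho_I^{-1/2}$. Consider the runs with $t_I=2^{-l}$. The last two of the three sequences equal $(-l,-1)$ or $(-1,-l)$ on these runs, and the first takes $O(\log(2w))$ values. So there are $O(\log(2w))$ such runs, and their $\mu_I$ sum to at most $2^{1-l}$. By Cauchy–Schwarz, they contribute at most
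$$C\,2^{-l/8}\sqrt{\log(2w)/\eta}.$$
Summing over $l\ge1$ finishes the proof. ∎

### A.2 Small and Large Clusters

Put $J=k^{1/3}$ and fix $w\ge1$. Call an atom $p_i$ *central* if $J/w\le\sqrt{kp_i}<Jw$, and *outer* otherwise. When $w=1$, all atoms are outer. Let $\pi_p$ be the law of the multiset of nonzero counts of outer atoms in $k$ draws from $p$.

For nonnegative measures, write $\chi(P,Q)=\sum_zP(z)^2/Q(z)$. This quantity is multiplicative over products. By Cauchy–Schwarz, it does not increase when the same map is applied to both measures.

**Lemma 3.** *For $k\ge2$, there is a measure $Q$ of total mass at most one such that, for every $p$,*
$$\log\chi(\pi_p,Q)\le C\big(Jw^{-1/4}+\log^2k\big).$$

*Proof.* Replace the counts by independent Poisson variables with means $\lambda_i=kp_i$. Conditioning their sum to equal $k$ recovers the multinomial law, and this event has probability at least $1/(e\sqrt k)$. At the cost of a factor $e^2k$, it therefore suffices to treat the Poisson law restricted to multisets of sum at most $k$. We handle two groups of outer atoms separately, and take $Q$ to be the image of $Q_0\otimes Q_1$ under union.

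**1) Atoms with $\lambda_i<1$.** Let $\ell=\lceil\log_2k\rceil$, and let $T(z)$ be the sum of the parts of $z$ that exceed $\ell$. On multisets of sum at most $k$, define
$$Q_0(z)=\tfrac12(k+1)^{-\ell}4^{-T(z)}.$$
This has mass at most one, because an integer $T$ has at most $2^T$ partitions. Using $P(z)^2\le P(z)$, the value of $\chi$ for this group is at most $2(k+1)^\ell\,\mathbb E4^T$. Moreover,
$$\log\mathbb E4^T\le\sum_{i:\lambda_i<1}\lambda_i\sum_{l>\ell}\frac{4^l}{l!}\le k2^{-\ell}e^8\le e^8.$$
This group contributes $O(\log^2k)$ to $\log\chi$.

**2) Atoms with $\lambda_i\ge1$.** Let $\nu_j$ count the outer atoms with $\lambda_i\in[j^2,(j+1)^2)$. Then
$$\sum_{j\ge1}j^2\nu_j\le k,\qquad\nu_j=0\ \text{ unless }j\le J/w\text{ or }j\ge Jw/2.\tag{2}$$
Divide each occupied bin into $b_j=\lceil\nu_j^{1/5}\rceil$ equal subintervals. The atoms in one subinterval form a *block*.

Consider a nonempty block of $s$ atoms. Round their average mean down to a point $\mu$ of the grid $\{j^2+(2j+1)l/\nu_j:0\le l<\nu_j\}$. Write
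$$(\lambda_i-\mu)/\sqrt\mu=\bar\xi+\xi_i,\qquad\sum_i\xi_i=0.$$
Then $|\bar\xi|\le3/\nu_j$, and the $\xi_i$ have range at most $3/b_j$.

Let $P$ be the law of the block's counts in uniformly random order. The identity
$$\sum_x\frac{\mathrm{Poi}_\lambda(x)\,\mathrm{Poi}_{\lambda'}(x)}{\mathrm{Poi}_\mu(x)}=e^{(\lambda-\mu)(\lambda'-\mu)/\mu}$$
gives, for a uniform permutation $\sigma$,
$$\chi(P,\mathrm{Poi}_\mu^{\otimes s})=e^{s\bar\xi^2}\,\mathbb E\exp\Big(\sum_i\xi_i\xi_{\sigma(i)}\Big).$$
The sum has mean zero, and a transposition changes it by at most $(3/b_j)^2$. Reveal $\sigma$ one value at a time and apply the Azuma–Hoeffding bound, as in Maurey (1979). The expectation is then at most $\exp(81s/(2b_j^4))$. Hence all blocks of bin $j$ together contribute at most $50\nu_j^{1/5}$ to $\log\chi$.

A *description* consists of a sequence $(\nu_j)$ obeying (2) and the pair $(s,\mu)$ for every block. It determines a law on multisets, in which each block has $s$ independent $\mathrm{Poi}_\mu$ counts. Let $Q_1$ be the uniform mixture of these laws. Passing from the correct description to $Q_1$ multiplies $\chi$ by at most the number of descriptions.

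**3) Counting descriptions.** Given $(\nu_j)$, there are at most
$$\prod_j(\nu_j+1)^{2b_j}\le\exp\Big(C\sum_j\nu_j^{1/4}\Big)$$
descriptions. By (2) and Hölder's inequality,
$$\sum_j\nu_j^{1/4}\le k^{1/4}\Big(\sum_{j\le J/w}j^{-2/3}\Big)^{3/4}+\frac{4k}{(Jw)^2}\le CJw^{-1/4}.$$
This also bounds the block contributions from step 2.

To count the sequences $(\nu_j)$, put $\beta=1/(J^2w)$. Their number is at most $e^{\beta k}\prod_j(1-e^{-\beta j^2})^{-1}$, where $j$ ranges over the indices allowed in (2). Since $-\log(1-e^{-t})\le\min(4t^{-1/4},2t^{-2})$, its logarithm is at most
$$\frac Jw+4\beta^{-1/4}\sum_{j\le J/w}j^{-1/2}+2\beta^{-2}\sum_{j\ge Jw/2}j^{-4}\le CJw^{-1/4}.\qquad∎$$

### A.3 Proofs of Theorems 1 and 2

**Lemma 4.** *For $y\in\{0,1\}$ and a constant $C=C(\alpha)$,*
$$\mathbb E\sup_{\phi\in\mathcal F}|\hat A_y(\phi)-A_y(\phi)|\le2\gamma+\sqrt{e^{C\Lambda_{\mathcal F}}/n}.$$

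*Proof.* Drawing $k$ times from $\hat p$ amounts to drawing $k$ of the $m$ answers with replacement. If no index repeats, the result is an i.i.d. sample from $p$. Thus
$$|\mathbb E\hat A_y(\phi)-A_y(\phi)|\le k^2/(2m)\le\gamma/2.$$

For $\mathcal F_{\rm ent}$, take $w=\max(1,k\gamma^6)^{1/3}$. For $\mathcal F_{\rm all}$, take $w=1$. Assign to $\hat p$ a cell $c(\hat p)$ recording its central mass $\theta$. If $\theta>0$, also record the cell of its normalized central part from Lemma 2, with $m'=\theta m$ and $\eta=\gamma/(4\sqrt k)$. Let $N$ be the number of cells, and fix a representative of each.

Given outer counts $z$ with sum $|z|$, the remaining $k-|z|$ draws are i.i.d. from the normalized central part. If $\phi$ is an entropy test, so is $x\mapsto\phi(z\cup x)$, because adjoining the same parts preserves majorization. Let $\bar g_\phi(c,z)\in[0,1]$ be its expectation under the normalized central part of the representative of $c$. Lemma 1, used in both directions, gives
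$$\Big|g_\phi(\hat p)-\sum_z\pi_{\hat p}(z)\,\bar g_\phi(c(\hat p),z)\Big|\le\gamma/2.$$
When $\theta=0$, we have $|z|=k$ and take $\bar g_\phi(c,z)=\phi(z)$. The error is then zero for every test, which covers $\mathcal F_{\rm all}$.

For the $i$th example, put $V_i(c,z)=\mathbb I(c(\hat p_i)=c)\,\pi_{\hat p_i}(z)$. Then
$$\sup_{\phi\in\mathcal F}|\hat A_y(\phi)-\mathbb E\hat A_y(\phi)|\le\gamma+\Big\|\frac1n\sum_iV_i-\mathbb EV_1\Big\|_1.$$
With $Q$ from Lemma 3, Cauchy–Schwarz bounds the expected norm by
$$\sum_{c,z}\sqrt{\frac{\mathbb EV_1(c,z)^2}{n}}\le\sqrt{\frac1n\sum_{c,z}Q(z)\cdot\sum_{c,z}\frac{\mathbb EV_1(c,z)^2}{Q(z)}}\le\sqrt{\frac{N\sup_p\chi(\pi_p,Q)}n}.$$

If $w=1$, then $N=1$ and the numerator is $\exp(O(k^{1/3}))$. If $w>1$, then $m\le k^3$. By Lemmas 2 and 3, the logarithm of the numerator is then at most
$$C\Big(k^{1/4}\sqrt{\log(2w)/\gamma}+k^{1/3}w^{-1/4}+\log^2k\Big)\le C'\Lambda(k,\gamma).$$
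Finally, $\gamma=\alpha\epsilon/20$ implies $\Lambda(k,\gamma)\le\sqrt{20/\alpha}\,\Lambda(k,\epsilon)$. ∎

**Proof of Theorem 1.** Condition on the training data. Under $P_0$, the score $T$ has a continuous distribution function $F$. The Type I error exceeds $\alpha$ exactly when at least $\hat\jmath$ of the uniform variables $F(T_i)$ lie below $1-\alpha$. By the definition of $\hat\jmath$, this has probability at most $\delta$. ∎

**Proof of Theorem 2.** By Lemma 4 and McDiarmid's inequality, with probability at least $1-2\delta/3$,
$$\sup_{\phi\in\mathcal F}|\hat A_y(\phi)-A_y(\phi)|\le4\gamma=\Delta\qquad(y=0,1).$$
Work on this event, and let $\phi^*$ attain $\mathcal R^*_{\mathcal F}$. The test $(1-3\Delta/\alpha)\phi^*$ is feasible for the linear program. Hence
$$A_1(\hat\phi)\ge A_1(\phi^*)-3\Delta/\alpha-2\Delta\ge A_1(\phi^*)-\epsilon.$$
Also, $P_0(T>0)=A_0(\hat\phi)\le\alpha-\Delta$.

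Let $j$ be the number of nonpositive calibration scores. By Hoeffding's inequality, $j\ge n_0(1-\alpha+\Delta/2)$ except with probability $e^{-n_0\Delta^2/2}\le\delta/3$. For such $j$, the same inequality gives $\mathbb P(\mathrm{Bin}(n_0,1-\alpha)\ge j)\le\delta$. So $\hat\jmath\le j$ and $\hat\tau\le0$. Therefore $\hat f\ge\hat\phi$, which proves the claim. ∎

### A.4 A Family Shattered by Entropies

**Lemma 5.** *There are universal constants $C_0,c>0$ with the following property. Fix $K\ge1$, and put $\kappa=C_0/\sqrt K$ and $h_0=(16K^2k)^{1/3}$. For $k\ge k_0(K)$ and $h\in[h_0,K\sqrt k]$, there is a finite set $V$ of answer distributions with*
$$\log|V|\ge c\sqrt{\frac kh\log\frac{eh}{h_0}}\tag{3}$$
*such that the following hold for every nonempty proper subset $B\subset V$.*

*(a) Some test decides whether $p\in B$ with error probability at most $12\kappa$ under every $p\in V$.*

*(b) Some threshold on a symmetric concave function does so with error probability at most $8\kappa+4\sqrt k/h$.*

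*(c) If $h\le\sqrt k$ and $\kappa\le1/32$, some $\phi\in\mathcal F_{\rm ent}$ satisfies $g_\phi(p)-g_\phi(p')\ge h/(24\sqrt k)$ for all $p\in B$ and $p'\in V\setminus B$.*

*Proof.* **1) Construction.** Set
$$S=\Big\lfloor\log_4\frac{h^{3/2}}{K\sqrt k}\Big\rfloor,\qquad D=\Big\lfloor\sqrt{\frac k{64Sh}}\Big\rfloor,\qquad d=SD.$$
Then $S\ge1$ and $S\asymp\log(eh/h_0)$. For large $k$ we have $D\ge1$, so $d$ has the order of the right side of (3). Also,
$$64SD^2h\le k,\qquad KD4^S\le h.$$

We specify atoms by their expected counts $\lambda_j=kp_j$. For each *scale* $s=0,\dots,S-1$, put
$$r_s=4^{S-1-s},\qquad a_s=h/r_s\ge4KD.$$
Place $2r_s$ atoms at each of the $2D$ *levels* $2a_s(2D+l)$, $0\le l<2D$. Each scale has total expected count at most $32D^2h$. Give the remainder, which is at least $k/2$, to one *top* atom. Call this vector $\lambda^\circ$.

Within each scale, group consecutive levels into pairs. Denote the levels of pair $i\in[d]$ by $t_{i,0}<t_{i,1}$. For $v\in\{0,1\}^d$, obtain $\lambda^v$ by *splitting* level $t_{i,v_i}$ in every pair: half of its atoms move up by $a_s$ and half move down by $a_s$, where $s$ is its scale. Let $p^v=\lambda^v/k$.

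Splitting preserves the mass of each pair. All atoms of scale $s$ stay in $[3Da_s,8Da_s]$, and no atom crosses another level. By the Gilbert–Varshamov bound, there is a code of at least $e^{d/8}$ words $v$ with pairwise Hamming distance at least $d/4$. Let $V$ be this code, identifying $v$ with $p^v$.

**2) Convex statistics.** Define the symmetric convex functions
$$Y_{i,b}(x)=\sum_j(x_j-t_{i,b})_+-\sum_j(\lambda^\circ_j-t_{i,b})_+.$$
A split adds $r_sa_s=h$ at its own level and nothing at other levels. Thus $Y_{i,b}(\lambda^v)=h\,\mathbb I(v_i=b)$.

Let $X_j$ be the unsorted counts under $p^v$, and abbreviate $\lambda=\lambda^v$. Let $W_i$ be the sum of $X_j-\lambda_j$ over the top atom and all atoms in pairs above pair $i$. Put $W=d^{-1}\sum_iW_i$. Each $W_i$ is a centered binomial variable, so $\mathbb EW^2\le k/4$. Because pair masses do not depend on $v$, **the law of $W$ does not depend on $v$**.

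Write
$$Y_{i,b}(X)=h\,\mathbb I(v_i=b)+W_i+e_{i,b}.\tag{4}$$

**3) The remainder is small.** Fix a level $t=t_{i,b}$ of scale $s$. An atom in pair $i$ contributes at most $|X_j-\lambda_j|$ to $|e_{i,b}|$. The total expected contribution of these atoms is at most
$$4r_s\sqrt{8Da_s}\le4h\sqrt{2/K}.$$

Any other atom contributes $(t-X_j)_+$ if $\lambda_j>t$, and $(X_j-t)_+$ if $\lambda_j<t$. Both are at most $|X_j-\lambda_j|^4/|\lambda_j-t|^3$. Since $\lambda_j\ge1$, the expectation of this is at most $4\lambda_j^2/|\lambda_j-t|^3$. We sum over three groups.

- In scale $s$, atoms that are $l$ levels away have $|\lambda_j-t|\ge la_s$. Their total is $O(r_sD^2/a_s)=O(hD^2/a_s^2)$.
- Higher scales and the top atom contain $O(Dr_s)$ atoms, each with $\lambda_j\ge12Da_s\ge3t/2$. Each contributes $O(1/(Da_s))$, for a total of $O(h/a_s^2)$.
- A lower scale $s'$ has $4Dr_{s'}$ atoms, each with $\lambda_j\le8Da_{s'}$ and $t-\lambda_j\ge2Da_s$. It contributes $O(ha_{s'}/a_s^3)$. The sum over $s'<s$ is $O(h/a_s^2)$.

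As $a_s\ge4KD$, we obtain $\mathbb E|e_{i,b}|=O(h/\sqrt K)$. For a suitable $C_0$, the quantity $\bar e=d^{-1}\sum_{i,b}|e_{i,b}|$ therefore satisfies $\mathbb E\bar e\le\kappa h$.

**4) The tests.** Let
$$Z_B(x)=\max_{v'\in B}\frac1d\sum_iY_{i,v'_i}(x).$$
The function $-Z_B$ is symmetric and concave, so it is an entropy. Distinct codewords agree in at most $3d/4$ places. Hence (4) gives
$$Z_B(X)\ge W+h-\bar e\ \ \text{ if }v\in B,\qquad Z_B(X)\le W+\tfrac34h+\bar e\ \ \text{ if }v\in V\setminus B.\tag{5}$$

For (a), let $\bar Y=(2d)^{-1}\sum_{i,b}Y_{i,b}$, so that $|\bar Y(X)-W-h/2|\le\bar e/2$. Answer when $Z_B-\bar Y>3h/8$. By (5), an error requires $\bar e\ge h/12$. Markov's inequality bounds its probability by $12\kappa$.

For (b), answer when $Z_B>7h/8$. An error requires $|W|+\bar e\ge h/8$, which has probability at most $4\sqrt k/h+8\kappa$.

For (c), let $F(t)$ be $(t+1)/3$ clipped to $[0,1]$, and set $\phi=F(Z_B/\sqrt k)$. The function $F$ is nondecreasing, $\frac13$-Lipschitz and linear on $[-1,2]$. Also, $\mathbb P(|W|\le\sqrt k)\ge3/4$. Since $W$ has the same law under $p$ and $p'$, (5) yields
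$$g_\phi(p)-g_\phi(p')\ge\mathbb E\Big[F\Big(\frac{W+h}{\sqrt k}\Big)-F\Big(\frac{W+3h/4}{\sqrt k}\Big)\Big]-\frac{2\kappa h}{3\sqrt k}\ge\frac h{16\sqrt k}-\frac h{48\sqrt k}=\frac h{24\sqrt k}.\qquad∎$$

### A.5 Proofs of Theorems 3 and 4

Given $V$ from Lemma 5, arrange its elements in $N=\lfloor|V|/2\rfloor$ pairs $(v_{l,0},v_{l,1})$, discarding one if necessary. Create one question for each element, with that answer distribution and with the top atom as its displayed answer.

For an answer key $\sigma\in\{0,1\}^N$, declare the displayed answer right on $v_{l,\sigma_l}$ and wrong on $v_{l,1-\sigma_l}$. Let $P_1$ and $P_0$ be uniform on these two sets. The model and the pool of questions do not depend on $\sigma$.

Let $f(v)$ be the probability that a rule $f$ answers question $v$. Its *advantage* is
$$\mathrm{Adv}(f)=1-\mathcal R_0(f)-\mathcal R_1(f)=\frac1N\sum_l\big(f(v_{l,\sigma_l})-f(v_{l,1-\sigma_l})\big).$$
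Draw $\sigma$ uniformly. The labeled data reveal at most $2n$ of its bits, and the others remain independent and fair. By Hoeffding's inequality, the output of any procedure satisfies
$$\mathbb P\big(\mathrm{Adv}(f)\ge2n/N+t\big)\le e^{-Nt^2/2}\qquad(t>0).\tag{6}$$

**Proof of Theorem 3.** The upper bounds follow from Theorems 1 and 2 with $\delta/2$ in place of $\delta$. For the lower bounds, fix $K$ so that $\kappa\le1/48$. Put $C_\alpha=48/(\alpha(1-\alpha))$ and $\epsilon_0=1/(4C_\alpha)$.

**1) Reduction to advantage.** Suppose that some $\phi\in\mathcal F$ has advantage at least $C_\alpha\epsilon/24$. The test
$$\alpha+\alpha(1-\alpha)\big(\phi-\mathcal R_0(\phi)\big)$$
lies in $\mathcal F$, has Type I error $\alpha$, and has power at least $\alpha+2\epsilon$. On such a task, a successful procedure must have $\mathrm{Adv}(f)\ge\epsilon$ with probability at least $3/4$.

**2) Dependence on $\epsilon$.** Take two elements $v,v'$ from Lemma 5 with $h=\sqrt k$. Let $P_0$ be uniform on the two questions. Let $P_1^\pm$ give them masses $(\frac12\pm\rho,\frac12\mp\rho)$, where $\rho=C_\alpha\epsilon\le1/4$. Here the label is random given the question, as FactTest allows.

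Any rule has advantage $\pm\rho(f(v)-f(v'))$. By Lemma 5(c), with $B=\{v\}$ or $B=\{v'\}$, step 1 applies to both tasks. A successful procedure therefore identifies the sign with probability at least $3/4$. Since $\mathrm{KL}(P_1^+\|P_1^-)\le16\rho^2$, Pinsker's inequality gives, for both classes,
$$n\ge\frac1{32C_\alpha^2\epsilon^2}.\tag{7}$$

**3) Dependence on $k$.** For $\mathcal F_{\rm all}$, use Lemma 5(a) with $h=h_0$. For $\mathcal F_{\rm ent}$, use Lemma 5(c) with
$$h=\max(h_0,\ C_\alpha\epsilon\sqrt k),$$
which is at most $\sqrt k$ for large $k$. In the latter case, $h/h_0\asymp\max(1,k\epsilon^6)^{1/6}$. In both cases, (3) gives $\log N\gtrsim\Lambda_{\mathcal F}$.

Taking $B$ to be the support of $P_1$ shows that step 1 applies to every answer key. Inequality (6) with $t=2/\sqrt N$ then forces
$$\epsilon<2n/N+2/\sqrt N.$$
If $\epsilon\ge4/\sqrt N$, this gives $n>\sqrt N$. Otherwise, (7) gives $n\gtrsim N$. Thus $n\gtrsim\max(\sqrt N,\epsilon^{-2})$, and for large $k$,
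$$\log n\gtrsim\Lambda_{\mathcal F}+\log(1/\epsilon).\qquad∎$$

**Proof of Theorem 4.** Choose $K$ with $8\kappa+4/K\le\zeta$, and use the answer-key tasks with $h=K\sqrt k$. By (3), $N\ge\exp(2ck^{1/4}\sqrt{\log k})$ for some $c=c(\zeta)>0$ and all large $k$. Part 1 is Lemma 5(b).

For part 2, we have $n\le\sqrt N$. For large $k$, both $2n/N\le\zeta/2$ and $e^{-N\zeta^2/8}\le\zeta$. By (6) with $t=\zeta/2$, the advantage is below $\zeta$ with probability at least $1-\zeta$ under a uniform key. The same must hold for some fixed key.

For part 3, an additive score is linear in the vector of $\mathbb R^k$ that counts clusters of each size. Its threshold tests therefore have VC dimension at most $k+1$. There are at most $2^k$ partitions, so Sauer's lemma leaves $e^{O(k^2)}$ distinct tests. By (6) with $n=0$, each has advantage at least $\zeta$ for at most a fraction $e^{-N\zeta^2/2}$ of the keys. Since $N$ grows faster than any power of $k$, a union bound leaves a key on which all of them have advantage below $\zeta$. ∎
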